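# A Note on Best Response Dynamics One Strategy Away from Negative Definiteness

Claude

*Autonomous unpublished manuscript*

In a symmetric game with a negative definite payoff matrix, a fully mixed equilibrium is stable under best response, perturbed best response and evolutionary dynamics alike. We show that once the payoffs of a single strategy may be changed, no algorithm can determine stability under the best response dynamic (with arbitrary tie-breaking). For each fixed $n\ge2000$, the problem is undecidable among rational $n\times n$ games that differ in one row from a negative definite partnership game. This holds even if the symmetric equilibrium is unique, regular and fully mixed, and is linearly stable for the replicator dynamic and for the logit dynamic with small noise. In the stable games of this class, the convergence time has no computable bound. *Journal of Economic Literature* Classification Numbers: C62, C72, C73, D83.

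*Key Words:* games; learning; best response; mixed strategies; undecidability.

## 1. INTRODUCTION

This article asks how far one can go in deducing the stability of a mixed equilibrium from the payoff matrix. For smooth learning dynamics, one usually needs only to compute eigenvalues. The best response (*BR*) dynamic of Gilboa and Matsui (1991) has no linearization. Nonetheless, Hopkins (1999), building on Hofbauer (1995), showed that in negative definite and positive definite games it gives the same verdict as its slightly perturbed versions and as all positive definite adaptive (*PDA*) dynamics. One might hope that some more elaborate test would cover the remaining games, or at least those that are almost definite.

Later work has produced global convergence theorems under definiteness or semidefiniteness (Hofbauer and Sandholm, 2009; Mertikopoulos and Sandholm, 2018). It is also known that the dynamics can disagree in other games. In an example of Zeeman (1980), a fully mixed equilibrium is stable for the replicator dynamic, while a *BR* path leads from it straight to a second equilibrium. But that kind of failure is easy to detect.

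Here we show that a general test is impossible, and that it becomes so at the first step outside the definite class. Start from a negative definite partnership game, in which the players share a strictly concave objective, and alter the payoffs of one strategy. We prove that, with a fixed number $n\ge 2000$ of strategies, *BR* stability in the resulting games is undecidable. In our examples there is no second symmetric equilibrium. Moreover, the three smooth dynamics that Hopkins uses as illustrations (replicator, linear, and logit with small noise) are all locally stable. We work with a single population and, as usual, stability refers to all solutions of the *BR* differential inclusion. The solutions that we construct make essential use of ties.

There are several related undecidability results. For the replicator dynamic, Andrade, Frongillo and Piliouras (2023) treat reachability, and Hirota (2026) treats the size of basins of attraction. Korda (2026) and Shevchenko, Liu and Liu (2026) prove that stability is undecidable for polynomial vector fields. Two earlier articles are closer in method. From Blondel *et al.* (2001) we take the idea of reducing Hooper's (1966) immortality problem to a stability problem. Gamarnik and Katz (2010) simulate counter machines by paths reflected in an orthant, which are the kind of object we use. In their theorem the initial state is part of the input, the dimension grows with the machine, and the reflection matrix is neither symmetric nor definite.

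The difficulty here is that every solution must be controlled, while all strategies but one belong to a concave partnership game. We let the exceptional strategy remain tied for the best payoff, so that its rate of play is free to spell out a computation. The other strategies only check that computation. Any error makes the exceptional strategy inferior. It turns out that the population can leave equilibrium exactly when some computation never ends.

## 2. BEST RESPONSE AND SMOOTH DYNAMICS

A symmetric game is an $n\times n$ matrix $A$. At a state $x$ in the simplex $S_n$, payoffs are $Ax$. It is a *partnership game* if $A=A^T$. It is *negative definite* if $z\cdot Az<0$ for all nonzero $z$ in $\mathbb R^n_0=\{z:\sum z_i=0\}$. A fully mixed equilibrium is *regular* if no nonzero $z\in\mathbb R^n_0$ makes all entries of $Az$ equal. We write $\mathbf 1$ for a vector of ones.

A *PDA* dynamic has the form $\dot x=Q(x)Ax$. Here $Q$ is continuously differentiable, symmetric and positive definite on $\mathbb R^n_0$, and $Q\mathbf 1=0$. The replicator dynamic has $Q(x)=\operatorname{diag}(x)-xx^T$, and the linear dynamic of Friedman (1991) has $Q=I-\mathbf 1\mathbf 1^T/n$. The Jacobian at a fully mixed equilibrium $q$ is $Q(q)A$. The logit dynamic with noise $\gamma>0$ is

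$$\dot x_i=\frac{\exp((Ax)_i/\gamma)}{\sum_j\exp((Ax)_j/\gamma)}-x_i .$$

Its Jacobian at a rest point $q'$ is $\gamma^{-1}Q(q')A-I$, where $Q$ is the replicator operator. A rest point is *linearly stable* if all eigenvalues of the Jacobian on $\mathbb R^n_0$ have negative real part. We will use the fact that the product of a symmetric positive definite matrix and a positive definite matrix has only eigenvalues with positive real part (Hopkins, 1999, Lemma 1).

For $v\in\mathbb R^n$, let $BR(v)=\arg\max_{b\in S_n}b\cdot Av$. The *BR* dynamic is

$$\dot x\in BR(x)-x. \tag{1}$$

A solution is a Lipschitz path satisfying (1) almost everywhere. Since $BR$ has a closed graph and nonempty compact convex values, solutions exist for all positive time, and locally uniform limits of solutions are solutions (Aubin and Cellina, 1984). The same is true of $v'\in BR(v)$. An equilibrium is *stable* if all solutions that start sufficiently near it stay in any prescribed neighborhood of it.

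Call $v:[0,\infty)\to\mathbb R^n$ a *play* if it is Lipschitz, $v(0)=0$, and $v'(s)\in BR(v(s))$ almost everywhere. Thus $v_i(s)$ is the cumulative use of strategy $i$, and $\sum v_i(s)=s$. The following lemma rests on the standard change of time between (1) and fictitious play. For the role of paths that leave an equilibrium, compare Matsui (1992) and Hofbauer (1995).

LEMMA 1. *Let $q\in S_n$ satisfy $Aq=0$. If $v(s)=sq$ is the only play, then $q$ is stable and all solutions of (1) converge to it uniformly. Any other play $v$ gives a nonconstant solution $x(t)=e^{-t}(q+v(e^t-1))$ starting at $q$, so that $q$ is unstable.*

*Proof.* A path $x$ solves (1) if and only if $X(s)=(1+s)x(\log(1+s))$ solves $X'\in BR(X)$. As $BR(q+v)=BR(v)$, the solutions starting at $q$ correspond exactly to plays. This proves the last claim.

Suppose that $sq$ is the only play, and that solutions $x^k$ satisfy $|x^k(t_k)-q|\ge\epsilon>0$. If $t_k\to\infty$, put $m_k=e^{t_k}-1$. A subsequence of the paths $X^k(m_ks)/m_k$ then converges to a play with $|v(1)-q|\ge\epsilon$, which is impossible. This gives uniform convergence. If instead $t_k$ is bounded and $x^k(0)\to q$, a subsequence of $x^k$ converges to a nonconstant solution starting at $q$. This is also impossible, so $q$ is stable. ■

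## 3. CHAINS AND CIRCUITS

A Turing machine is *immortal* if it runs forever from some configuration, where any state and any contents of the two-way infinite tape are allowed. Otherwise it is *mortal*. Hooper (1966) proved that no algorithm decides whether a given deterministic one-tape machine is immortal. By compactness, a machine is immortal if and only if it has computations of every length.

We first restate this problem in a fixed number of variables. Given polytopes $P_i$ of pairs of points, a *chain* of length $L$ is a sequence $\xi_0,\dots,\xi_L$ with each $(\xi_{k-1},\xi_k)$ in some $P_i$. The coding of tapes by real numbers is a familiar one (Moore, 1990).

LEMMA 2. *From a machine one can compute polytopes $P_1,\dots,P_{12}\subset[1,2]^9\times[1,2]^9$, each given by at most 58 rational inequalities, that have chains of every length if and only if the machine is immortal.*

*Proof.* Let the symbols be $0,\dots,b-1$. Code a half tape $a_1a_2\dots$, read outward from the head, by $\sum 2a_j(2b)^{-j}\in[0,1]$. A configuration becomes $(k,l,r)$, where $k\in\{1,\dots,\bar k\}$ numbers the pair of state and scanned symbol, and $l,r$ code the two half tapes. Using primes for the next configuration, put

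$$\Phi_R=(k,\,k',\,2bl'-l,\,2br-r'),\qquad \Phi_L=(k,\,k',\,2br'-r,\,2bl-l').$$

A move to the right that writes $c$ and uncovers $a$ has $\Phi_R=(k,k',2c,2a)$, and similarly to the left. So the legal moves are described by $\Phi_R\in Z_R$ or $\Phi_L\in Z_L$, for finite sets $Z_R,Z_L\subset\mathbb Z^4$.

Conversely, a sequence of triples with $l,r\in[0,1]$ that obeys these relations gives a computation of the same length. Indeed, the intervals $[2c,2c+1]$ are disjoint, so removing a symbol from a half tape exactly undoes the matching insertion. The symbols uncovered on first visits to cells define the initial tape.

It remains to store $Z_R$ and $Z_L$ in a single coefficient. Take ten letters $j=0,\dots,9$. Eight stand for the positive and negative unit steps $d_j$ in $\mathbb Z^4$. The other two, called $R$ and $L$, have $d_j=0$. Choose a word $j_1\dots j_m$, $m\ge2$, describing a walk from the origin whose positions at the letters $R$ form exactly $Z_R$, and at the letters $L$ exactly $Z_L$. Put $\pi_0=\sum_i 2j_i20^{-i}$.

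The nine variables are $(k,l,r,g,\pi,c)$, restricted to the box $k\in[0,\bar k]$, $l,r,\pi\in[0,1]$, $g\in[-m,m]^4$, $c\in[1,m]$. For each letter $j$ there is an *advance* polytope,

$$(k',l',r')=(k,l,r),\quad g'=g+d_j,\quad \pi'=20\pi-2j,\quad c'=c+1 .$$

For $j=R,L$ there is also an *execution* polytope,

$$2j\le20\pi\le2j+1,\quad \Phi_j=g,\quad (g',\pi',c')=(0,\pi_0,1).$$

Including the box, each needs at most $22+36$ inequalities.

Every move of the machine can be carried out by advances followed by an execution. Conversely, because of the counter $c$, any $m$ consecutive links of a chain include an execution. After the first execution, $\pi$ codes $j_c\dots j_m$ and $g$ is the corresponding position of the walk. Hence all later executions obey the relations for legal moves. Finally, rescale the box to $[1,2]^9$. ■

We next describe the device that will check a chain.

DEFINITION. A *circuit* consists of a symmetric positive definite matrix $N$, vectors $\alpha,\beta$, and finitely many linear forms in $(s,f,r)$, called *checks*. All coefficients are rational. A *run* is a scalar input $f(s)$ together with a vector $r(s)$, both Lipschitz and zero at $s=0$, such that $r$ is nondecreasing,

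$$w=Nr-\alpha s-\beta f\ge0,$$

and $r_j'=0$ almost everywhere on $\{w_j>0\}$. The coordinates of $r$ are called *gates*. The run *passes* at time $s$ if every check is nonnegative at that time.

Throughout, put $s_k=1000^k$ for $k\in\mathbb Z$. We call $[2s_{k-1},6s_{k-1}]$ the $k$th *writing period* and $(6s_{k-1},2s_k)$ the $k$th *reading period*. These periods partition $(0,\infty)$.

LEMMA 3. *From the polytopes of Lemma 2 one can compute a rational $\Lambda>0$ and a circuit, with 112 gates and at most 1487 checks, such that the following hold.*

*(a) If a run passes throughout some interval $[0,\bar s]$ with $\bar s>0$, then there are chains of every length, and the run is not linear on that interval.*

*(b) For any sequence $(\xi_k)_{k\in\mathbb Z}$ in $[1,2]^9$ there is a run on $[0,\infty)$, with all coordinates $\Lambda$-Lipschitz, that passes at all times except possibly in those reading periods $k$ for which $(\xi_{k-1},\xi_k)$ lies in no $P_i$.*

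*Proof.* The input will write successive points of a chain alternately into two banks of gates, $y,z\in\mathbb R^{22}$. The checks will compare the two banks.

*Step 1: The gates.* Define $H$ on $\mathbb R^{22}$ by $(Hm)_l=\sum_{j\ge l}(j+1-l)m_j$. Then $(H^{-1}y)_l=y_l-2y_{l+1}+y_{l+2}$, with $y_{23}=y_{24}=0$. We read $H^{-1}y$ as nine data entries, twelve flags, and a scale $y_{22}$. Let $\xi(y)$ be the data entries divided by $y_{22}$, and let $\phi_i(y)=(H^{-1}y)_{9+i}-y_{22}$.

For positive scales, the conditions

$$y_{22}=1000z_{22},\qquad(\xi(z),\xi(y))\in P_i \tag{2}$$

become, on clearing denominators, at most 60 homogeneous linear inequalities $\ell(z,y)\le0$, $\ell\in\mathcal L_i$. Let $B$ bound all the $|\ell|$ and $|\phi_i|$ when their arguments have entries in $[0,3]$. Put $K_2=2\cdot10^7$, $K_1=4+2K_2B$ and $\epsilon=10^{-13}$.

Write $(\mathcal Rg)(s)=\max_{0\le s'\le s}g(s')$ for the running maximum. For $l=1,\dots,22$ and $i=1,\dots,12$, consider the three layers of gates

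$$p_l=\mathcal R\big((l+2)s-f\big),\qquad y_l=\mathcal R\big(f-(l+2)s+p_l\big),$$

$$\rho_i=\mathcal R\big(s-K_1(s-f)-K_2\phi_i(y)\big).$$

Define $\tilde p_l,z_l,\tilde\rho_i$ in the same way from $-f$, and put $\rho=\sum\rho_i$ and $\tilde\rho=\sum\tilde\rho_i$. The 112 equations can be written $r=\mathcal R(\alpha_0s+\beta_0f+Fr)$, where $F$ links each layer only to the preceding one.

*Step 2: Symmetry.* Replace these equations by

$$r=\mathcal R(\alpha_0s+\beta_0f+F_\delta r),\qquad F_\delta=F+\delta F^T. \tag{3}$$

The *slack* $[r_j]$ of a gate is $r_j$ minus the $j$th argument of $\mathcal R$ in (3). Let $D$ be diagonal, with entries $1,\delta,\delta^2$ on the three layers. Put $N=D(I-F_\delta)$, $\alpha=D\alpha_0$ and $\beta=D\beta_0$. Then

$$D^{-1/2}ND^{-1/2}=I-\sqrt\delta\,(F+F^T),$$

so $N$ is symmetric and positive definite for small $\delta>0$. Each $w_j$ is a positive multiple of $[r_j]$, and every Lipschitz solution of (3) vanishing at zero is a run.

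We solve (3) by the contraction argument of Harrison and Reiman (1981). The matrix $|F|$ of absolute values is nilpotent, so $|F_{\delta_0}|$ has spectral radius below one for some rational $\delta_0>0$. The operator $\mathcal R$ increases neither Lipschitz constants nor uniform distances on intervals $[0,s]$. So for $0\le\delta\le\delta_0$, the right side of (3) is a contraction in a weighted uniform norm on each such interval. Hence (3) has a unique solution $r^\delta$, which depends continuously on $f$ in the locally uniform topology.

If $f$ is 25-Lipschitz, the Lipschitz constants of $r^\delta$ are bounded by the entries of $(I-|F_{\delta_0}|)^{-1}(|\alpha_0|+25|\beta_0|)$. Let $\Lambda\ge25$ bound these entries. The vector $e$ with $e_j=\sup_s|r_j^\delta(s)-r^0_j(s)|/s$ satisfies $e\le|F|e+\delta\Lambda|F|^T\mathbf 1$, and therefore

$$e\le\delta\Lambda(I-|F|)^{-1}|F|^T\mathbf 1 .$$

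We can thus fix a rational $\delta>0$ such that $N$ is positive definite and, for every 25-Lipschitz input,

$$\text{each gate and each slack is within }\epsilon s/100\text{ of its value for }\delta=0. \tag{4}$$

*Step 3: The checks.* For all $i$, all $l$ and all $\ell\in\mathcal L_i$, we require

$$y_{22}\ge\epsilon s,\qquad z_{22}\ge\epsilon s,\qquad\rho\ge\epsilon s, \tag{5}$$

$$\ell(z,y)\le2B[\rho_i],\qquad\ell(y,z)\le2B[\tilde\rho_i], \tag{6}$$

$$2\rho-\tilde\rho\le(50/\epsilon)[y_l],\qquad2\tilde\rho-\rho\le(50/\epsilon)[z_l]. \tag{7}$$

There are at most $3+1440+44=1487$ of these.

*Step 4: Proof of (a).* Let $\mathcal Y$ and $\mathcal Z$ be the sets of times in $(0,\bar s]$ at which $\tilde\rho\ge2\rho$ and $\rho\ge2\tilde\rho$, respectively. They are relatively closed, and they are disjoint by (5).

A gate can increase over an interval only if its slack vanishes at some interior point. So, by (7), $y$ is constant on any interval whose interior misses $\mathcal Y$. The same holds for $z$ and $\mathcal Z$. By (5), neither bank is constant near zero, so both sets accumulate at zero. This rules out a linear run, for which each set would be either empty or all of $(0,\bar s]$.

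Call an open interval a *crossing* if it misses both sets and has one endpoint in each. There is a crossing between any point of $\mathcal Y$ and any point of $\mathcal Z$. Away from zero the two sets are a positive distance apart. Hence there are infinitely many crossings, they accumulate only at zero, and they alternate in direction.

On a crossing $(s',s'')$ from $\mathcal Y$ to $\mathcal Z$, both banks are constant and

$$\rho(s'')\ge2\tilde\rho(s'')\ge2\tilde\rho(s')\ge4\rho(s')>\rho(s').$$

Some $[\rho_i]$ therefore vanishes on the crossing, and (6) gives $(\xi(z),\xi(y))\in P_i$. In the same way, on a crossing from $\mathcal Z$ to $\mathcal Y$, the pair $(\xi(y),\xi(z))$ lies in some $P_i$.

The bank $y$ does not change from a crossing of the first kind to the next crossing, since no point of $\mathcal Y$ intervenes. Likewise $z$ does not change from a crossing of the second kind to the next. So $L$ consecutive crossings give a chain of length $L$.

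*Step 5: The input for (b).* Choose $i_k$ with $(\xi_{k-1},\xi_k)\in P_{i_k}$ when this is possible, and arbitrarily otherwise. Let $\chi_k\in\mathbb R^{12}$ have entry 1 in position $i_k$ and 2 elsewhere. The $k$th message is

$$\mu^k=\sigma_k(\xi_k,\chi_k,1),\qquad\sigma_k=s_{k-1}/2000 .$$

Take any vectors $m^k$ with

$$\|m^k-\mu^k\|_\infty\le10^{-4}\sigma_k. \tag{8}$$

Their entries lie in $[\sigma_k/2,3\sigma_k]$. Put $f(0)=0$, and define $(-1)^kf$ on $[s_{k-1},s_k]$ as follows.

1. It rises with slope 1 from $-s_{k-1}$, reaching zero at time $2s_{k-1}$.
2. It then makes a *burst*, with slope $j+3$ for a time $m^k_j$, successively for $j=1,\dots,22$.
3. It stays constant until time $6s_{k-1}$.
4. It rises linearly to the value $s_k$ at time $s_k$.

The duration and the total rise of the burst are at most $1650\sigma_k<s_{k-1}$. Thus $f$ is 25-Lipschitz and $|f|\le s$. Outside the bursts $|f'|\le2$, and outside the even reading periods $f\le s/2$.

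We first compute the gates for $\delta=0$. Every statement has a mirror image for $z$ and $\tilde\rho$, with odd in place of even.

The argument of $\mathcal R$ in the definition of $y_l$ equals

$$\max_{s'\le s}\int_{s'}^s(f'-l-2).$$

It is at most $2s$. Times $s'\le s/2$ contribute nothing positive, because for them $f(s)-f(s')\le s+s'\le3(s-s')$. The integrand is positive only on the consecutive pieces $j\ge l$ of even bursts. Hence this argument vanishes outside the even writing periods, and its maximum over an even writing period $k$ is $(Hm^k)_l$.

These maxima lie in $[\sigma_k/2,759\sigma_k]$, so they increase from each even $k$ to the next. Consequently $y=Hm^k$ between writing periods $k$ and $k+2$, for even $k$. Using the last even $k$ with $s_k\le s$, for which $s_{k-1}>10^{-9}s$, we obtain

$$2\epsilon s\le y_l\le2s\ \text{ always},\qquad[y_l]\ge2\epsilon s\ \text{ outside even writing periods}. \tag{9}$$

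Now let $g_i$ be the argument of $\mathcal R$ in the definition of $\rho_i$. Outside the even reading periods,

$$g_i\le s-K_1s/2+K_2Bs=-s .$$

In an even reading period $k$ we have $12000\sigma_k<s<4\cdot10^6\sigma_k$. If $i\ne i_k$, then $\phi_i(y)\ge\sigma_k/2$, and again $g_i\le-s$. If $i=i_k$, then $|K_2\phi_i(y)|\le4000\sigma_k$, so $g_i\le2s$ and $g_i(s_k)\ge s_k/2$. It follows that

$$2\epsilon s\le\rho\le24s,\qquad[\rho_i]\ge s\ \text{ except when }i=i_k\text{ in an even reading period }k. \tag{10}$$

Finally, in an even writing period $k$ we have $\rho\le48s_{k-2}$ and $\tilde\rho\ge s_{k-1}/2$. Hence

$$2\rho-\tilde\rho\le-s/15\quad\text{in even writing periods}. \tag{11}$$

*Step 6: Correcting the input.* Return to the chosen $\delta>0$, which slightly distorts the messages. Let $\hat m^k$ be $H^{-1}y(s_k)$ for even $k$, and $H^{-1}z(s_k)$ for odd $k$. By (4),

$$\|\hat m^k-m^k\|_\infty\le4\epsilon s_k/100<10^{-4}\sigma_k .$$

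So the map $(m^k)\mapsto(\mu^k+m^k-\hat m^k)$ sends the product of the boxes (8) into itself. It is continuous in the product topology, because $f$ on $[s_{k-1},s_k]$ depends continuously on $m^k$ alone, and $|f|\le s$ near zero. By the Schauder–Tychonoff theorem it has a fixed point. We use the corresponding input, for which $\hat m^k=\mu^k$ for all $k$.

By (4) and (9), $[y_l]\ge\epsilon s$ outside the even writing periods. So $y$ is constant between them, and its value there is now exactly $H\mu^k$. The same holds for $z$ between odd writing periods.

The checks (5) follow from (4), (9) and (10). The first check in (7) holds in even writing periods by (4) and (11). At other times its right side is at least $50s\ge2\rho$.

In the first check of (6), the right side is at least $Bs\ge\ell(z,y)$, except when $i=i_k$ in an even reading period $k$. In that case $(z,y)=(H\mu^{k-1},H\mu^k)$, and this satisfies (2) whenever $(\xi_{k-1},\xi_k)\in P_{i_k}$. The remaining checks are mirror images of these. ■

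## 4. RESULTS

We now turn the circuit into a game with $n\ge2000$ strategies. There is a set $J$ containing one strategy for each gate and each check. We add identically zero checks until $|J|=n-4$. The other four strategies have the following roles.

- Strategy 0 takes up unused time.
- Strategy 1 is the exceptional strategy and supplies the input.
- Strategy 2 becomes inferior when strategy 1 is used heavily.
- Strategy 3 returns the circuit to equilibrium when strategy 1 is used lightly.

We work with variables $s$ and $u=(u_i)_{i\ne0}$, which will be time and rescaled cumulative use. All constants below are rational and can be computed from the circuit.

Put $\kappa=\Lambda+2$ and $f=u_1-\kappa s$, and identify $r$ with the gate coordinates of $u$. Let $E$ be the matrix of coefficients of $r$ in the checks. Take $M_1$ so large that

$$N_1=\begin{pmatrix}N&E^T\\E&M_1I\end{pmatrix}$$

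is positive definite. There are vectors $a^0,b^0$ such that, whenever the check coordinates of $u$ are zero, $N_1(u_J-a^0s-b^0u_1)$ lists the circuit's vector $w$ followed by its checks. Choose $K>0$ with $a^0+K\mathbf 1>0$, and put $\zeta=u_J-a^0s-b^0u_1-Ku_3\mathbf 1$. Define a quadratic form $\Psi$ by

$$2\Psi=\zeta\cdot N_1\zeta+M(u_3+u_1-s)^2+(u_2+u_1-2\tau s)^2+(u_1-\tau s)^2, \tag{12}$$

where $M,\tau>0$ are still to be chosen. For $i\ne0,1$, let $w_i=\partial\Psi/\partial u_i$. Thus

$$w_J=N_1\zeta,\qquad w_2=u_2+u_1-2\tau s,\qquad w_3=M(u_3+u_1-s)-K\mathbf 1\cdot w_J .$$

Choose $M$ so that $K|\mathbf 1\cdot w_J|\le Ms$ whenever $|f|,|r_j|\le\Lambda s$ and both $u_3$ and the check coordinates vanish.

Let $J'=J\cup\{3\}$. From (12),

$$w_{J'}=N'(u_{J'}-as-bu_1),\qquad a=(a^0+K\mathbf 1,\,1)>0,\quad b=(b^0-K\mathbf 1,\,-1), \tag{13}$$

where $N'$ is symmetric, positive definite and independent of $\tau$. Write $\|w\|=(w\cdot N'^{-1}w)^{1/2}$. Take $c,C>0$ such that $a\cdot w\ge c\|w\|$ and $|b\cdot w|\le C\|w\|$ for all $w\ge0$. Then choose $\tau$ so that

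$$2\tau C\le c,\qquad a+2\tau b>0. \tag{14}$$

In particular $\tau<1/2$. The form $\Psi$ vanishes exactly on the line $u=\theta s$, where $\theta_1=\theta_2=\tau$ and $\theta_{J'}=a+\tau b>0$.

With $J''=J'\cup\{2\}$, we can extend (13) to

$$w_{J''}=N''(u_{J''}-a''s-b''u_1),$$

where $N''$ is again symmetric and positive definite.

Let $\mathcal A$, the set of *alarms*, consist of the check strategies and strategy 3. For the exceptional strategy we depart from the potential $\Psi$ and put

$$w_1=\sum_{j\in\mathcal A}u_j-\frac{u_2}{\tau}\sum_{j\in\mathcal A}\theta_j. \tag{15}$$

On the plane $w_{J''}=0$, this is a linear form in $(s,u_1)$. It vanishes at $(1,\tau)$, and by (14) it is positive at $(1,2\tau)$. So there is $\omega>0$ such that

$$w_1=\omega(u_1-\tau s)\quad\text{whenever }w_{J''}=0. \tag{16}$$

It remains to specify payoffs. For $v\in\mathbb R^n$ and a small $\nu>0$, set

$$s=\sum_iv_i,\qquad u_1=4\kappa v_1,\qquad u_i=v_i/\nu\quad(i\in J'').$$

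Define $A^0$ by $A^0v=-\nabla_v\Psi$. It is symmetric, and it is negative definite on $\mathbb R^n_0=\{s=0\}$. For $\eta>0$, let $A$ be obtained from $A^0$ by changing row 1 alone, so that

$$(Av)_1-(Av)_0=-\eta w_1,\qquad(Av)_i-(Av)_0=-w_i/\nu\quad(i\in J''). \tag{17}$$

The second group of equations already holds for $A^0$. Let $q$ be the point with $(s,u)=(1,\theta)$. Then $Aq=A^0q=0$.

We take $\nu$ small enough that $q_0>0$, that $112\Lambda\nu\le1/2$, and that

$$u_{J''}\cdot w_{J''}>0\quad\text{for all }v\in S_n\text{ with }\sum_{i\in J''}v_i\ge1/2. \tag{18}$$

This is possible because $N''$ is positive definite, $s$ and $u_1$ are bounded on $S_n$, and the entries of $u_{J''}$ in (18) sum to at least $1/(2\nu)$.

LEMMA 4. *(a) If $A$ has a play other than $sq$, then the circuit has a run that passes on some $[0,\bar s]$ with $\bar s>0$. If the play is linear, so is the run.*

*(b) A run with $\Lambda$-Lipschitz coordinates gives a Lipschitz path $v$ with $v(0)=0$, $v'\in S_n$ and $v_2\equiv0$, such that $v'\in BR(v)$ at almost every time at which the run passes.*

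*Proof.* (a) We use three times the following fact. A Lipschitz function that starts at zero, and has nonpositive derivative almost everywhere that it is positive, is never positive.

First we show that strategy 0 is always a best response along a play. Let $V=\max_i(Av)_i-(Av)_0$. At almost every time, $V'$ equals the derivative of $(Av)_i-(Av)_0$ for each strategy in use, that is, each $i$ with $v_i'>0$. Suppose $V>0$, so that $v_0'=0$.

If $\sum_{J''}v_i'\ge1/2$, then (18), applied to $v'$, gives a strategy in use with $w_i'>0$. So $V'<0$. Otherwise $v_1'>1/2$, and $u_1'>2\tau$. If strategy 2 is also in use, then $w_2'>0$ and $V'<0$. If it is not, then $w_1'\ge0$ by (15), and $V'\le0$. Hence $V\equiv0$. By (17), for all $i\ne0$,

$$w_i\ge0,\qquad w_iu_i'=0\ \text{ almost everywhere}. \tag{19}$$

Second, by (13) and (19), the derivative of $\|w_{J'}\|^2/2$ is $-a\cdot w_{J'}-(b\cdot w_{J'})u_1'$. So, almost everywhere that $w_{J'}\neq0$,

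$$\|w_{J'}\|'\le-c+Cu_1'\le C(u_1'-2\tau)\le Cw_2' .$$

It follows that

$$\|w_{J'}\|\le Cw_2 . \tag{20}$$

Third, suppose $w_2\equiv0$. By (20), equation (16) applies at all times. Where $w_1>0$ we have $u_1'=0$ and so $w_1'<0$. Thus $w_1\equiv0$, which gives $u=\theta s$ and $v=sq$.

For any other play, then, the set $\{w_2>0\}$ has a component $(s_*,s^*)$. On it $u_2$ is constant, so $w_1$ is nondecreasing. If $w_1$ were positive throughout this interval, $u_1$ would also be constant. Then $w_2$ would decrease from $w_2(s_*)=0$, which is impossible. Hence $w_1=0$ on some $[s_*,s_*+\bar s]$, and by (15) every alarm is constant there.

By (20), all the $w_i$ vanish at $s_*$. Since they are linear forms, the shifted path $\bar u(s)=u(s_*+s)-u(s_*)$ also satisfies (19). Its alarm coordinates are zero on $[0,\bar s]$. So its gate coordinates form a run with input $\bar u_1-\kappa s$, and $w_J\ge0$ says that this run passes. If the play is linear, so is $\bar u$.

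(b) Give the gates the values of the run, put $u_1=f+\kappa s$, and set the other coordinates of $u$ to zero. Then $2\le u_1'\le2\kappa$. Strategy 1 and the gates together are used at a total rate of at most $1/2+112\Lambda\nu\le1$. Strategy 0 takes the remainder.

We have $w_1=0$ and $w_2\ge0$, and $w_3\ge0$ by the choice of $M$. When the run passes, $w_J\ge0$ as well. By (17), strategies 0 and 1 and all gates with $w_j=0$ are then best responses. Almost everywhere, no other strategy is in use. ■

We can now state the main result.

PROPOSITION 1. *Fix $n\ge2000$. From any Turing machine one can compute a rational $n\times n$ game $A$ and a fully mixed state $q$ with the following properties.*

*(i) $A$ differs in just one row from a negative definite partnership game with equilibrium $q$.*

*(ii) $q$ is the only symmetric Nash equilibrium of $A$, and it is regular.*

*(iii) $q$ is linearly stable for the replicator and linear dynamics. For all sufficiently small $\gamma$, the logit dynamic has a linearly stable rest point, which tends to $q$ as $\gamma\to0$.*

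*(iv) If the machine is mortal, $q$ is globally asymptotically stable for the BR dynamic. If it is immortal, there is a BR solution starting at $q$ along which the share of one strategy tends to zero.*

*Consequently, no algorithm decides stability, asymptotic stability or global asymptotic stability under the BR dynamic for the rational $n\times n$ games satisfying (i)–(iii).*

*Proof.* Property (i) holds by construction.

If the machine is mortal, Lemmas 2, 3(a) and 4(a) show that $sq$ is the only play, and Lemma 1 applies. If it is immortal, there are chains of every length, and so by compactness there is a chain indexed by $\mathbb Z$. Lemmas 3(b) and 4(b) give a play with $v_2\equiv0$. The corresponding solution in Lemma 1 has $x_2(t)=e^{-t}q_2$. This proves (iv).

A symmetric equilibrium $x\ne q$ would give the linear play $sx$, which Lemmas 4(a) and 3(a) exclude. For regularity, use the coordinates $(z_i)_{i\ne0}$ on $\mathbb R^n_0$. Let $W$ be the matrix taking them to $((Az)_0-(Az)_i)_{i\ne0}$. Its rows in $J''$ are given by

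$$(Wz)_{J''}=\nu^{-2}N''(z_{J''}-4\kappa\nu b''z_1),$$

and its remaining row is proportional to $\eta$. By (16), the Schur complement of the block $\nu^{-2}N''$ is $4\kappa\eta\omega$. Hence $\det W>0$, which completes (ii).

In these coordinates the Jacobian of a *PDA* dynamic is $-\hat QW$, where $\hat Q$ is $Q(q)$ without row and column 0. The matrix $\hat Q$ is positive definite, and $\hat QW$ has the same eigenvalues as $W\hat Q$. At $\eta=0$, these are zero together with the eigenvalues of $\nu^{-2}N''G$, where

$$G=Q_{J''J''}-4\kappa\nu\,b''Q_{1J''}.$$

For the linear dynamic, $G$ tends to the fixed positive definite matrix $Q_{J''J''}$ as $\nu\to0$. For the replicator dynamic, $q_{J''}=\nu\theta_{J''}$ gives $G=\nu\operatorname{diag}(\theta_{J''})+O(\nu^2)$. So we may fix $\nu$ such that $G$ is positive definite in both cases. The $n-2$ eigenvalues of $N''G$ then have positive real part.

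For small $\eta>0$, the corresponding eigenvalues of $W\hat Q$ still have positive real part. The last eigenvalue is real, and it is positive because $\det(W\hat Q)>0$. A suitable rational $\eta$ can be found by successive halving and the Routh–Hurwitz test.

The rest points of the logit dynamic solve

$$(Ax)_i-(Ax)_0=\gamma\log(x_i/x_0),\qquad i\neq0.$$

Since $W$ is invertible, the implicit function theorem gives a solution $q'$ that tends to $q$ as $\gamma\to0$. By continuity, the eigenvalues of $Q(q')A$ on $\mathbb R^n_0$, with $Q$ the replicator operator, have negative real part for small $\gamma$. So do those of $\gamma^{-1}Q(q')A-I$. This proves (iii).

The final assertion follows from (iv) and Hooper's theorem. ■

There is also a lower bound within the stable games. For a game with a fully mixed, globally asymptotically stable equilibrium $q$, let $T(A)$ be the least time after which every *BR* solution satisfies $x_i\ge q_i/2$ for all $i$. In the stable games of Proposition 1 this is finite, by Lemma 1. In a negative definite game, $\max_i(Ax)_i-x\cdot Ax$ falls at least as fast as $e^{-t}$ (Hofbauer and Sandholm, 2009), which gives an explicit bound on $T(A)$. Changing one row removes every such bound.

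PROPOSITION 2. *Fix $n\ge2000$. No computable function from rational $n\times n$ matrices to the natural numbers bounds $T(A)$ for all the stable games of Proposition 1.*

*Proof.* Suppose that the machine is mortal and has a chain $\xi_0,\dots,\xi_L$ with $L\ge2$. Extend it arbitrarily to a sequence indexed by $\mathbb Z$. The run of Lemma 3(b) passes throughout $[s_1,s_L]$. With $v$ as in Lemma 4(b), the path

$$x(t)=\frac{v(s_1e^t)}{s_1e^t},\qquad0\le t\le(L-1)\log1000,$$

solves (1) and has $x_2\equiv0$. Hence $T(A)\ge L-1$.

If $U(A)$ were a computable bound, a machine would therefore be mortal exactly when it had no chain of length $U(A)+2$. This can be tested by solving finitely many linear programs, contrary to Hooper's theorem. ■

## 5. CONCLUSION

The agreement that Hopkins (1999) found between best response and smooth dynamics depends on definiteness in a strong sense. In the games constructed here, deleting one strategy leaves a negative definite partnership game. The symmetric part of $A$ thus has at most one nonnegative eigenvalue on $\mathbb R^n_0$. The equilibrium is unique and regular, and the standard smooth dynamics all report that it is stable. Yet no further calculation with the payoffs can always tell whether the *BR* dynamic agrees. Any algorithmically checkable sufficient condition for *BR* stability must miss some stable games of this class, and any such necessary condition must admit some unstable ones.

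The result has limits. The number of strategies is large, and the equilibrium puts little weight on most of them. The solution that leaves equilibrium resolves ties in a very particular way, and we have not shown that instability persists when payoffs are perturbed. Our argument therefore does not exclude a test that is correct for almost all games in this class. Nor does it cover two populations, where the natural counterpart would be games one strategy away from zero sum.
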